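# Size-Independent Policies for Relational MDPs with Universal Goals and Additive Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational value iteration solves a Markov decision process for all numbers of objects at once, but its guarantee rests on discounting and says little about tasks whose length grows with the instance. This paper studies such tasks: the agent must achieve an arbitrary set of ground atoms and, subject to that, maximize an additive reward. Three results are presented for domains whose actions have local effects and can be undone. First, if macros involving $k$ objects suffice on instances with $3k$ objects, then they suffice on all instances. Second, such a $k$ exists whenever the background knowledge bounds the length of paths of related objects. Together these give an algorithm that computes, from the domain description alone, one policy represented by First Order Decision Diagrams. For every instance and every achievable goal, the policy reaches the goal with probability one, attains exactly the best possible reward, and takes an expected number of steps within a constant factor of optimal. Third, for background knowledge made of exclusion constraints the bound on paths is necessary: without it, some domain has no complete first order policy.

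## 1. Introduction

Consider an agent that uses trucks to move boxes between cities, and whose attempts to load and unload sometimes fail. If its task is to bring some box to Paris, it only needs to look a few steps ahead. The usual task, however, is to bring every box to its own destination. The number of steps then grows with the instance, and work on one part of the goal may undo another.

Relational Markov Decision Processes (RMDP) describe such domains without fixing the number of objects. Boutilier, Reiter, and Price (2001) showed that value iteration can be performed on this description. Wang, Joshi, and Khardon (2008) developed First Order Decision Diagrams (FODD) for the purpose and proved convergence. Their method gives, for each $\varepsilon$, one policy that is $\varepsilon$-optimal on all instances. It cannot express universal goals or rewards that are sums over objects.

Generalized diagrams can express such objectives (Joshi, Kersting, & Khardon, 2011), but a second difficulty remains. With discount factor $\gamma$, a goal that is $m$ steps away has value of order at most $\gamma^m$. For fixed $\varepsilon$ and sufficiently many undelivered boxes, even doing nothing is $\varepsilon$-optimal. Implemented systems therefore solve for single goal atoms and combine the solutions heuristically (Sanner & Boutilier, 2006; Joshi & Khardon, 2011). Khardon and Sanner (2017) survey the area and the remaining difficulties with additive rewards.

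Other work seeks general policies directly. Policies can be learned from small instances (Khardon, 1999; Fern, Yoon, & Givan, 2006), usually without a guarantee for larger ones. Guarantees are known for problems with one unbounded parameter (Hu & Levesque, 2010; Hu & De Giacomo, 2011), for qualitative numeric abstractions (Srivastava, Zilberstein, Immerman, & Geffner, 2011), and under the assumption that goal atoms can be achieved independently (Chen, Hofmann, Klassen, & McIlraith, 2026). Several notions of width make planning tractable when they are bounded (Chen & Giménez, 2007; Lipovetzky & Geffner, 2012; Bonet & Geffner, 2024). Bounds on width, like bounds on approximation ratios (Helmert, Mattmüller, & Röger, 2006), have typically been proved by hand for one domain at a time.

This paper solves a whole class of domains automatically. A domain is *local* if actions change only facts about their parameters, *reversible* if every outcome can be undone, and *shallow* if its states contain no long path of related objects. Logistics has all three properties. It keeps them under any local, reversible rules for packing, swapping or converting goods in a hierarchy of containers of bounded depth. Goals may interact, and they need not be shallow themselves.

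The contributions are as follows.

1. We define a notion of width and prove that a local reversible domain has width $k$ on all instances if it has width $k$ on instances with at most $3k$ objects (Theorem 1).
2. We prove that shallow local reversible domains have finite width (Theorem 2). This yields a terminating algorithm whose output is a FODD policy that solves every solvable problem, with exactly optimal final reward and near-optimal expected length, up to a constant factor (Theorem 3). For problems without dead ends, such a policy for reaching the goal exists even without reversibility (Theorem 4).
3. We prove that, for background knowledge given by exclusion constraints, every local reversible domain has a complete first order policy if and only if the knowledge is shallow (Theorem 5). The condition is decidable for predicates of arity at most two (Theorem 6).

To our knowledge, no earlier algorithm is guaranteed to produce such a policy, for all instances and all conjunctive goals, in a structurally defined class of relational domains.

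Our proofs build on two older ideas. The first is to fix the parts of a goal one at a time, as in the algorithm of Sims (1970) for permutation groups and the macro tables of Korf (1985). Those methods work on a puzzle of one fixed size. Theorem 1 adapts Schreier's lemma, which underlies them, to all sizes at once.

The second idea is to obtain finiteness from a well-quasi-order, here the one of Ding (1992). Arguments of this kind give finite test sets in integer programming (Graver, 1975; Aschenbrenner & Hemmecke, 2007). They also decide reachability in reversible Petri nets with suitably ordered data (Ghosh & Lasota, 2024). In our setting a state together with its goal does not range over a well-quasi-order, and the proof has to avoid looking at most of the goal.

Section 2 gives the model. Section 3 introduces width and its verification, and Section 4 proves finiteness. Section 5 presents the algorithm, and Section 6 examines the assumptions. Sections 7 and 8 discuss the results and conclude.

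## 2. Relational Markov Decision Processes

### 2.1 States, Actions, and Diagrams

We use the model of Wang et al. (2008). There are finitely many predicates, possibly of arity zero, and finitely many constants, which denote distinct objects. A *state* has a finite nonempty set of objects, including the constants, and a set of true ground atoms. We identify a state with its true atoms when the objects are understood. Its *size* is the number of objects other than constants.

A *window* of a state $s$ is a nonempty set $X$ of its objects that includes the constants. Its size is counted in the same way. An atom is *over* $X$ if all its arguments lie in $X$. The restriction $s|X$ is the state with objects $X$ and the atoms of $s$ that are over $X$.

The background knowledge $\mathcal B$ is a finite set of universal sentences, and a state satisfying it is *legal*. Restrictions of legal states are legal.

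There are finitely many action schemas $A(\vec x)$, each with at most $k_0\ge1$ parameters and finitely many deterministic alternatives $A_j(\vec x)$. For each alternative and predicate $p$, a truth value diagram gives the next truth value of $p(\vec y)$ by a quantifier-free formula in $\vec x,\vec y$. The probability $prob(A_j(\vec x))$ is a rational number selected by quantifier-free tests on $\vec x$. A *move* is an application of an alternative that has positive probability. Moves are assumed to preserve legality. A state is *reachable* from $s$ if a sequence of moves, possibly empty, leads to it.

A FODD is a decision diagram with atoms or equalities at its nodes and numbers at its leaves. Its value in a state is the largest leaf reached by any valuation of its variables. We use the following constructions of Wang et al. (2008, Section 6), each of which produces a FODD:

- $Regr(U,A_j(\vec x))$, the value of $U$ after the alternative $A_j(\vec x)$;
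- the sum $\oplus$ and the maximum of two FODDs, after standardizing their variables apart;
- the product $\otimes$ of a FODD with a probability diagram;
- obj-max, the maximum over the action parameters.

### 2.2 Goals, Rewards, and Policies

The domain assigns an integer weight $\rho_p$ to each predicate $p$. The *reward* of a set of atoms $s$ is
$$\rho(s)=\sum_p \rho_p\cdot|\{\text{atoms of } s \text{ with predicate } p\}| .$$
A *problem* is a pair $(s,G)$, where $s$ is a legal state and $G$ is any set of ground atoms on its objects. It is *solvable* if some state reachable from $s$ contains $G$. Among these states, those of largest reward are the *targets*.

With $\rho=0$ we get planning for conjunctive goals, including universal goals such as "every box is at its destination". With $G=\emptyset$ we get additive rewards: an agent that reaches a target and then idles has the best possible long run average reward. To count boxes in Paris, for example, we maintain a unary predicate equivalent to $Bin(b,Paris)$ and give it weight one.

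A policy sees $G$ through a static copy $p^G$ of each predicate $p$. A *first order policy* has one first order formula per action schema, specifying which ground actions are permitted. It stops when none is permitted. It *solves* a problem if it stops in a target with probability one, however the choices among permitted actions are made. It is *complete* if it solves every solvable problem.

### 2.3 Conditions on the Domain

The *graph* of a state joins two distinct objects when they occur together in a true atom. Goal atoms are not part of this graph. We use three conditions.

**(Local)** A move from a legal state changes only atoms whose arguments are all action parameters or constants.

**(Reversible)** If a move leads from a legal state $s$ to $t$, then $s$ is reachable from $t$.

**(Shallow)** There is a number $d$ such that no graph of a legal state has a simple path with more than $d$ vertices.

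Logistics is local once the current city is made a parameter of $drive$ and $unload$, and it is reversible. Its background knowledge says that objects are typed, that a box is in at most one place, and that a truck is in at most one city. Each graph is then a forest of cities, trucks and boxes, and we can take $d=5$.

**Lemma 1** *Let the domain be local and let $X$ be a window of a legal state $s$. Let $s^\circ$ be the set of atoms of $s$ that are not over $X$. The sequences of moves from $s$ with parameters in $X$ correspond exactly to the sequences of moves from $s|X$, with the same probabilities. If the latter sequence ends in $t$, the former ends in $t\cup s^\circ$.*

*Proof:* When the parameters lie in $X$, the probability diagrams test only atoms over $X$. So do the truth value diagrams of atoms over $X$. By locality no other atom changes. The claim follows by induction on the number of moves. $\Box$

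## 3. Width and Its Verification

Throughout this section the domain is local and reversible. It need not be shallow.

### 3.1 Macros and Regions

A *$k$-macro* is a sequence of moves, of any length, whose parameters all lie in one window of size at most $k$. For example, fetching a truck, delivering a box, and returning the truck is a 5-macro: it involves one box, one truck and three cities.

A $k$-macro followed by a $k'$-macro is a $(k+k')$-macro. Moreover, if a $k$-macro leads from $s$ to $t$, then another leads from $t$ to $s$. To see this, apply reversibility in the restriction to the window and use Lemma 1.

Fix a set of objects. For a set $S$ of ground atoms and an integer $h$, the *region* $Z(S,h)$ consists of the legal states $s$ with $S\subseteq s$ and $\rho(s)\ge h$. Its *refinements* are $Z(S,h+1)$ and the regions $Z(S\cup\{g\},h)$ for single atoms $g$.

A *$k$-route inside $Z$* is a sequence of $k$-macros whose endpoints all lie in $Z$. A macro in the route may leave $Z$ temporarily.

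We define two conditions on a legal state $s$.

**(W1)** If $s$ lies in a region $Z$ and some state of a refinement $Z'$ of $Z$ is reachable from $s$, then some $k$-macro from $s$ ends in $Z'$.

**(W2)** If $s$ and $t$ lie in a region $Z$ and $t$ is reachable from $s$, then there is a $k$-route inside $Z$ from $s$ to $t$.

The domain has *width $k$* if both conditions hold at every legal state.

Condition W1 says that a few objects suffice to make progress without giving up earlier progress. It is close to the persistent Hamming width of Chen and Giménez (2007), and it is the condition our policy will use. Condition W2 is what allows W1 to be verified.

Both conditions can be tested at all states up to a given size. Up to isomorphism there are finitely many such states, and only values of $h$ between the smallest reward minus one and the largest reward plus one need to be considered.

### 3.2 From Small States to All States

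We first transfer the conditions from small states to small windows of large states.

**Lemma 2** *Suppose W1 and W2 hold at all legal states of size at most $3k$. Let $s$ be a legal state of any size, lying in a region $Z$.*

*(a) If a $3k$-macro from $s$ ends in a refinement $Z'$ of $Z$, then so does some $k$-macro from $s$.*

*(b) If a $3k$-macro from $s$ ends in $t\in Z$, then there is a $k$-route inside $Z$ from $s$ to $t$.*

*Proof:* Let $Z=Z(S,h)$ and let $X$ be the window of the given macro. Let $s^\circ$ be as in Lemma 1, and let $S_X$ be the set of atoms of $S$ over $X$. The other atoms of $S$ belong to $s^\circ$. Thus, for every $u$ reachable from $s|X$,
$$u\cup s^\circ\in Z(S,h)\iff u\in Z(S_X,\;h-\rho(s^\circ)).$$
For (b), apply W2 at $s|X$ to the region on the right and transfer the route by Lemma 1.

For (a), the empty macro suffices if $s\in Z'$. Otherwise $Z'$ either raises $h$ or adds an atom $g\notin s$. In the second case the given macro changes $g$, so $g$ is over $X$. In both cases $Z'$ corresponds to a refinement of the region on the right. Apply W1 at $s|X$ and transfer the macro by Lemma 1. $\Box$

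A plan in a large state may involve all its objects, so Lemma 2 does not apply to it directly. The next proof pushes such a plan into smaller and smaller regions, one refinement at a time.

**Theorem 1** *Let the domain be local and reversible, and let $k\ge k_0$. If W1 and W2 hold at all legal states of size at most $3k$, then the domain has width $k$.*

*Proof:* By reversibility, reachability is an equivalence relation on legal states. Fix one of its classes $C$, which is a finite set. Call a region $Z$ *connected* if any two states of $C\cap Z$ are joined by a $k$-route inside $Z$. We claim that if $Z$ is connected and $Z'$ is a refinement that meets $C$, then

(i) every state of $C\cap Z$ has a $k$-macro into $Z'$, and

(ii) $Z'$ is connected.

Let $u\in C\cap Z$ and $v\in C\cap Z'$. Since $Z'\subseteq Z$, there is a $k$-route inside $Z$ with endpoints $u=u_0,u_1,\ldots,u_m=v$. Working backward, we construct states $w_i\in Z'$ such that a $k$-macro leads from $u_i$ to $w_i$. Whenever $u_i\in Z'$, and in particular for $i=m$, take $w_i=u_i$. Otherwise
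$$u_i\to u_{i+1}\to w_{i+1}$$
is a $2k$-macro ending in $Z'$, and Lemma 2(a) provides $w_i$. The case $i=0$ proves (i).

Now suppose also that $u\in Z'$, so that $w_0=u$ and $w_m=v$. Undoing the macro from $u_i$ to $w_i$, we see that
$$w_i\to u_i\to u_{i+1}\to w_{i+1}$$
is a $3k$-macro with both endpoints in $Z'$. By Lemma 2(b) it can be replaced with a $k$-route inside $Z'$. Concatenating these routes proves (ii).

If $h$ is at most the smallest reward in $C$, then $Z(\emptyset,h)$ contains $C$. It is connected because every move is a $k$-macro. Every region is obtained from one of this form by finitely many refinements, and a region that misses $C$ is trivially connected. By (ii) every region is connected, which is W2 on $C$. Then (i) gives W1 on $C$. $\Box$

## 4. Shallow Domains Have Finite Width

Theorem 1 lets us recognize a correct value of $k$. We now show that in a shallow domain there is one.

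### 4.1 Ordering States by Embedding

An *embedding* of $s$ in $s'$ is an injective map on objects that fixes the constants and preserves both truth and falsity of atoms. A reflexive and transitive relation $\preceq$ is a *well-quasi-order* if every infinite sequence $x_1,x_2,\ldots$ has $i<j$ with $x_i\preceq x_j$. We use three standard facts (Higman, 1952).

- Every subset $Y$ of a well-quasi-order has a *finite basis*: a finite $Y_0\subseteq Y$ such that each member of $Y$ is above a member of $Y_0$.
- The product of two well-quasi-orders is a well-quasi-order.
- Finite sequences over a well-quasi-order are well-quasi-ordered by termwise comparison with a subsequence.

The following is the theorem of Ding (1992) for relational structures. We include the short proof.

**Lemma 3** *For every finite vocabulary and every $d$, embedding is a well-quasi-order on the states whose graphs have no path with more than $d$ vertices.*

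*Proof:* Say that the empty graph has height $0$. A graph has height at most $h$ if each component has a vertex whose removal leaves that component with height at most $h-1$. In the graphs of the lemma, a depth first search forest has at most $d$ levels, and every edge joins a vertex to an ancestor. Their height is therefore at most $d$.

We use induction on height, for all vocabularies at once, allowing empty structures. Constants can be replaced by unary predicates. Atoms of arity zero have finitely many truth assignments, so in any infinite sequence we may assume that they are fixed. This also settles height $0$.

From a connected structure of height at most $h$, remove a vertex $v$ as above. For each predicate and each set of argument positions, add a predicate on the remaining positions that records the atoms having $v$ in exactly that set of positions. The resulting structure has height at most $h-1$. An embedding between two such structures extends to the original ones by matching the removed vertices. Hence the connected structures of height at most $h$ are well-quasi-ordered. A general structure is a finite sequence of components with no atoms between them, so the third fact above completes the induction. $\Box$

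### 4.2 Bounding the Width

Lemma 3 does not apply to problems $(s,G)$. In logistics, let box $b_i$ be in city $c_i$ with destination $c_{i+1}$, cyclically. Locations and destinations together form a cycle, and cycles of different lengths do not embed in one another.

We therefore record only the goal atoms that are already true, together with one further atom. This information can be stored without adding any edge to the graph.

A *task* consists of a legal state $s$, a set $S\subseteq s$, an integer $\sigma\ge0$, and one of the following requirements on a state $t$:

- *add $g$*, for a ground atom $g$: $\;S\cup\{g\}\subseteq t$ and $\rho(t)\ge\rho(s)-\sigma$;
- *raise*: $\;S\subseteq t$ and $\rho(t)>\rho(s)$;
- *drop*: $\;S\subseteq t\subsetneq s$ and $\rho(t)\ge\rho(s)-\sigma$.

A sequence of moves from $s$ *accomplishes* the task if it ends in such a state. The task is *feasible* if some sequence does.

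We compare only tasks of the same kind. A task $(s,S,\sigma)$ is *below* $(s',S',\sigma')$ if $\sigma\le\sigma'$ and there is an embedding $e$ of $s$ in $s'$ such that $e(S)$ is exactly the set of atoms of $S'$ over the image of $e$. For add tasks we also require $e(g)=g'$.

**Lemma 4** *In a local shallow domain, tasks are well-quasi-ordered. If a sequence of moves accomplishes a task, then its image under the embedding accomplishes any task above it.*

*Proof:* Encode $S$ by a copy of each predicate. Encode $g$ by one unary predicate for each argument position, and by predicates of arity zero naming its symbol. Since $S\subseteq s$, the graph is unchanged. The first claim follows from Lemma 3 and the product with $(\mathbb N,\le)$.

For the second claim, suppose the sequence ends in $t$. By Lemma 1 its image ends in $t'=e(t)\cup s'^\circ$, where $s'^\circ$ consists of the atoms of $s'$ that are not over the image of $e$. Each atom of $S'$ lies in $e(S)$ or in $s'^\circ$, so $S'\subseteq t'$. We also have $\rho(t')-\rho(s')=\rho(t)-\rho(s)$. Finally, $g\in t$ implies $g'\in t'$, and $t\subsetneq s$ implies $t'\subsetneq s'$. $\Box$

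**Theorem 2** *Every local, reversible, shallow domain has width $k$ for some $k\ge k_0$.*

*Proof:* Take a finite basis of the set of feasible tasks, and let $k\ge k_0$ bound the sizes of its states. By Lemma 4, every feasible task is accomplished by a $k$-macro.

For W1, let $s\in Z(S,h)$ and let $Z'$ be a refinement containing a state reachable from $s$. We may assume $s\notin Z'$. If $Z'$ adds $g$, use the task of adding $g$ with $\sigma=\rho(s)-h$. If $Z'$ raises $h$, then $\rho(s)=h$, and we use the raise task.

For W2, let $s,t\in Z(S,h)$ with $t$ reachable from $s$. We build a route from $s$ inside $Z(S,h)$, and write $u$ for its current endpoint. By reversibility $t$ is always reachable from $u$.

As long as there is an atom $g\in t\setminus u$, the task $(u,\;u\cap t,\;\rho(u)-h)$ of adding $g$ is feasible, as witnessed by $t$. A $k$-macro accomplishing it enlarges $u\cap t$ and ends in $Z(S,h)$. Thus we eventually have $t\subseteq u$.

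From then on, as long as $u\ne t$, the drop task $(u,\;t,\;\rho(u)-h)$ is feasible, again witnessed by $t$. A $k$-macro accomplishing it shrinks $u\setminus t$, keeps $t\subseteq u$, and ends in $Z(S,h)$. The route therefore arrives at $t$. $\Box$

## 5. Value Iteration for Unbounded Tasks

A macro is a sequence of outcomes, and the agent cannot choose outcomes. In this section we turn finite width into a stationary policy for the stochastic domain. We use value iteration on an auxiliary problem in which the agent is paid for progress, pays a small fee for each step, and may stop at any time.

### 5.1 The Algorithm

Given $k$, let $b$ be the number of ground atoms on the constants and $k$ further objects. Let $q$ be the smallest positive probability in the domain description. Put
$$\lambda=1+b\max_p|\rho_p|,\qquad D=\lambda(b+1),\qquad N=2^b,$$
$$m=N\left\lceil (2D+2)\,q^{-N}\right\rceil,\qquad n=4m .$$
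We measure progress by the integer
$$\Psi(s)=\lambda\,|G\cap s|+\rho(s).$$
A $k$-macro changes $\rho$ by at most $\lambda-1$, and changes $\Psi$ by at most $D$.

By locality, the change in $\Psi$ caused by $A_j(\vec x)$ depends only on atoms, goal atoms and equalities over $\vec x$ and the constants. It is therefore given by a diagram $\Delta_j(\vec x)$ with no further variables. This is why maximum aggregation suffices, although $\Psi$ is a sum over all objects.

**Procedure 1**

1. For $k=k_0,k_0+1,\ldots$, test W1 and W2 at all legal states of size at most $3k$. Continue with the first $k$ that passes.
2. Set $U_0=0$. For $i=0,\ldots,n-1$, compute the FODDs
$$Q_{i+1}^{A(\vec x)}=\Big(-\frac1n\Big)\oplus\bigoplus_j\Big(prob(A_j(\vec x))\otimes\big[\Delta_j(\vec x)\oplus Regr(U_i,A_j(\vec x))\big]\Big),$$
$$U_{i+1}=\max\Big(0,\ \max_A\ \text{obj-max}\big(Q_{i+1}^{A(\vec x)}\big)\Big).$$
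3. Output the following policy $\pi$. If $U_n(s)=0$, stop. Otherwise permit the ground actions whose $Q_n$ value equals $U_n(s)$.

The procedure sees neither an initial state nor a goal. The policy is first order, since the statement that a FODD has value at least $v$ is an existential formula.

By the usual finite horizon induction, $U_i(s)$ is the largest expected value of
$$\Psi(\text{final state})-\Psi(s)-\frac{\text{number of steps}}{n}$$
over strategies that stop within $i$ steps. In particular $U_{n-1}\le U_n$.

### 5.2 Correctness and Running Time

Fix a problem $(s_0,G)$, and let $\Psi^*$ be the largest value of $\Psi$ on states reachable from $s_0$. We show that $\pi$ stops quickly, that it stops only where no macro makes progress, and that such states are targets.

**Lemma 5** *From $s_0$, the expected number of steps until $\pi$ stops is at most $n(\Psi^*-\Psi(s_0))$.*

*Proof:* For reachable $s$ let $H(s)=\Psi^*-\Psi(s)-U_n(s)$. The description of $U_n$ above shows that $H(s)\ge0$. If $\pi$ acts in $s$ and $s'$ is the next state, then
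$$U_n(s)=\mathbb E\big[\Psi(s')-\Psi(s)+U_{n-1}(s')\big]-\tfrac1n\le \mathbb E\big[\Psi(s')-\Psi(s)+U_n(s')\big]-\tfrac1n .$$
Thus $\mathbb E[H(s')]\le H(s)-1/n$. Let $T$ be the stopping time. Summing over the first $\ell$ steps gives $\mathbb E[\min(T,\ell)]\le nH(s_0)$. Now let $\ell$ tend to infinity and use $U_n(s_0)\ge0$. $\Box$

**Lemma 6** *In a local reversible domain, if some $k$-macro from a legal state $s$ increases $\Psi$, then $U_n(s)>0$.*

*Proof:* Let the macro have window $X$ and end in $t$. Using parameters in $X$, at most $N$ states can be reached from $s$. From each of them $t$ can be reached using parameters in $X$, and hence in fewer than $N$ moves.

Consider the strategy that always attempts the first move of a shortest such sequence, and stops at $t$ or after $m$ steps. In each block of $N$ steps it reaches $t$ with probability at least $q^N$. Its failure probability is therefore at most
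$$(1-q^N)^{m/N}\le\frac1{1+q^Nm/N}\le\frac1{2D+2}.$$
Success increases $\Psi$ by at least $1$, and failure decreases it by at most $D$. Hence
$$U_n(s)\ge 1-\frac{D+1}{2D+2}-\frac mn=\frac14 .\qquad\Box$$

**Lemma 7** *Let the domain be local and reversible with width $k$, and let $(s_0,G)$ be solvable. If $s$ is reachable from $s_0$ and no $k$-macro from $s$ increases $\Psi$, then $s$ is a target.*

*Proof:* The same states are reachable from $s$ as from $s_0$. Suppose $g\in G\setminus s$. Apply W1 to $Z(G\cap s,h)$ and its refinement by $g$, with $h$ smaller than every reachable reward. The resulting macro increases $|G\cap s|$ and decreases $\rho$ by at most $\lambda-1$. It therefore increases $\Psi$, a contradiction.

Thus $G\subseteq s$. If $s$ is not a target, apply W1 to $Z(G,\rho(s))$ and its refinement $Z(G,\rho(s)+1)$. Again the resulting macro increases $\Psi$. $\Box$

We can now state the main result.

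**Theorem 3** *Let the domain be local and reversible. Procedure 1 terminates if the domain has finite width, and in particular if it is shallow. Whenever it terminates, the following hold for every problem $(s_0,G)$, of any size.*

*(1) The policy $\pi$ stops after at most $n(\Psi^*-\Psi(s_0))$ steps in expectation. For $\rho=0$ this is at most $n\,|G\setminus s_0|$.*

*(2) If the problem is solvable, $\pi$ stops in a target. Thus $\pi$ is complete, and stopping without $G$ proves that the problem is unsolvable.*

*(3) If the problem is solvable, the expected number of steps is at most $nD$ times that of any policy that solves it.*

*The constants $n$ and $D$ depend only on the domain.*

*Proof:* If the domain has finite width then some test in step 1 passes, and Theorem 2 covers the shallow case. Conversely, when a test passes, Theorem 1 shows that the domain has width $k$.

Part (1) is Lemma 5. For (2), $\pi$ stops with probability one, in a state with $U_n=0$. By Lemmas 6 and 7 this state is a target.

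For (3), a reachable state maximizing $\Psi$ is a target by Lemma 7. All targets have the same value of $\Psi$, so this value is $\Psi^*$. A move changes $\Psi$ by at most $D$. Every execution that reaches a target therefore has at least $(\Psi^*-\Psi(s_0))/D$ steps. Comparing with (1) proves the claim. $\Box$

Since the diagrams are fixed, each decision of $\pi$ takes time polynomial in the number of objects.

### 5.3 Domains That Are Not Reversible

Say that a problem $(s_0,G)$ has *no dead ends* if a state containing $G$ can be reached from every state reachable from $s_0$. For such problems the same policy works without reversibility, although we no longer have a method for finding $n$.

**Theorem 4** *Let the domain be local and shallow, with $\rho=0$. There is a number $n$ such that the policy of steps 2 and 3 of Procedure 1, with $\Psi(s)=|G\cap s|$, solves every problem without dead ends in at most $n\,|G\setminus s_0|$ expected steps.*

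*Proof:* Consider the add tasks with $\sigma=0$ that some strategy accomplishes with probability one. By Lemma 4 this set has a finite basis. Let $D$ bound the number of ground atoms on the objects of any basis task. Choose $m$ so that each basis task can be accomplished within $m$ steps with failure probability at most $1/(2D+2)$, and put $n=4m$.

Let $s$ be reachable in a problem without dead ends, and let $g\in G\setminus s$. There are finitely many reachable states, so choosing actions uniformly at random achieves $G$ with probability one. The task $(s,G\cap s,0)$ of adding $g$ therefore lies above a basis task.

By Lemmas 1 and 4, the strategy for that basis task can be followed in $s$ with the same probabilities. It increases $\Psi$ on success and decreases it by at most $D$ otherwise. As in Lemma 6, $U_n(s)\ge1/4$. The policy thus stops only when $G$ holds. Lemma 5, whose proof does not use reversibility, gives the time bound. $\Box$

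## 6. The Role of the Assumptions

### 6.1 Background Knowledge That Is Not Shallow

An *exclusion constraint* is a sentence $\forall\vec x\,\neg\phi$, where $\phi$ is a conjunction of atoms and inequalities. Typical examples say that a box on a truck is not in a city, or that a truck is not in two cities. Under such constraints, deleting atoms from a legal state leaves it legal.

A domain is *over* $\mathcal B$ if its background knowledge is $\mathcal B$ and it extends the vocabulary given with $\mathcal B$ only by predicates of arity at most one. These predicates do not affect the graph, so being shallow is a property of $\mathcal B$.

We use the following theorem of Galvin, Rival, and Sands (1982). For all $t$ and $\ell$, every graph with a sufficiently long path contains either $K_{t,t}$ as a subgraph or an induced path with $\ell$ vertices.

**Lemma 8** *Suppose $\mathcal B$ consists of exclusion constraints and is not shallow. For every $\ell$ there is a legal state with $O(\ell)$ objects, including distinct objects $c_1,\ldots,c_\ell$, such that for $i\neq j$ the objects $c_i,c_j$ occur together in a true atom exactly when $|i-j|=1$.*

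*Proof:* Let $r\ge2$ be the largest arity. The *incidence graph* of a state joins each true atom to its arguments. It contains no $K_{r+1,r+1}$.

Take a legal state whose graph has a long path $v_0,v_1,\ldots$, and choose a true atom $e_i$ containing $v_{i-1}$ and $v_i$. The edges $v_{i-1}e_i$ and $e_iv_i$ form a large connected subgraph of the incidence graph, with degrees at most $r$. Incidence graphs of legal states therefore have arbitrarily long paths. By the cited theorem, one of them has an induced path that alternates between $\ell$ objects $c_1,\ldots,c_\ell$ and $\ell-1$ atoms. Keep only these atoms, their arguments, and the constants. $\Box$

We call such a state a *tape*.

**Theorem 5** *Let $\mathcal B$ consist of exclusion constraints. Every local reversible domain over $\mathcal B$ has a complete first order policy if and only if $\mathcal B$ is shallow. If $\mathcal B$ is not shallow then, unless $\mathrm{NP}=\mathrm{PSPACE}$, some such domain has no complete deterministic stationary policy computable in polynomial time.*

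*Proof:* If $\mathcal B$ is shallow, apply Theorem 3. Otherwise let $L$ be any language decidable in deterministic linear space. We construct a deterministic domain, with $\rho=0$, in which the first action of a complete policy decides $L$.

Take a deterministic Turing machine with a read-only input track and a work track. Its head moves at every step and stays between two end markers, inclusive. It has two start states $q_{yes}$ and $q_{no}$, which are never entered again. From either one it first checks, without writing, that the head is on the left marker and the work track is blank. If not, it halts in state $Bad$. Otherwise it decides whether the input is in $L$. It halts in state $Right$ if its start state gave the correct answer, and in state $Wrong$ if not.

Encode configurations on a tape from Lemma 8. New unary predicates give, for each $c_i$, its symbols, the residue of $i$ modulo 3, and whether the head is there. They are false of all other objects. New predicates of arity zero give the control state.

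A machine step concerns two adjacent cells. We include an action schema for each transition, each labeling of the two cells, and each way in which two objects can occur in an atom of the original vocabulary. The parameters are the arguments of that atom. The action tests the atom and the exact values of all new predicates on the two cells and the control state. If the test succeeds it performs the step, and otherwise it does nothing. The residues distinguish left from right.

We also include actions $yes$ and $no$, which change an additional control state $Init$ to $q_{yes}$ and $q_{no}$. Finally, for each action we include its inverse, obtained by exchanging the values tested and the values written. The domain is local and reversible on all legal states.

For an input $w$, let $s_w$ encode $w$ with a blank work track, the head on the left marker, and control state $Init$. Let $G=\{Right\}$. This problem is solvable.

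Let $C_{yes}$ and $C_{no}$ be the sets of configurations reachable, by machine steps and their inverses, after taking $yes$ or $no$ in $s_w$. Two configurations related by a machine step have the same input and the same eventual outcome. Hence all configurations in the set for the correct answer halt in $Right$, and all those in the other set halt in $Wrong$. Since none halts in $Bad$, each set contains just one configuration with control state $q_{yes}$ or $q_{no}$, namely the one next to $s_w$. Every sequence of moves from the set for the wrong answer to the goal therefore passes through $s_w$.

Suppose a complete policy permits the wrong answer in $s_w$. An execution taking it must return to $s_w$, and this loop can be repeated forever, a contradiction. For the same reason the policy permits no action that leaves $s_w$ unchanged. It must permit some action, so it permits $yes$ exactly when $w\in L$.

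Let $L$ be parity. For each input length fix a tape. A first order policy then gives circuits of constant depth and polynomial size for parity, which do not exist (Furst, Saxe, & Sipser, 1984).

Now let $L$ be the set of true quantified Boolean formulas, which is PSPACE-complete and decidable in linear space. Given a polynomial time policy, we can guess a tape, check its shape and legality, and evaluate the policy in $s_w$. This places $L$ in NP. $\Box$

### 6.2 Recognizing Shallow Knowledge

**Theorem 6** *For exclusion constraints over predicates of arity at most two, it is decidable whether $\mathcal B$ is shallow.*

*Proof:* Let $m\ge1$ bound the number of variables in a constraint. Let $\Gamma$ contain two letters for each binary predicate, one for each direction. A word over $\Gamma$ describes a state consisting of a path with one atom per letter, together with isolated constants. Call the word legal if this state is legal. Factors of legal words are legal, and $\mathcal B$ fails to be shallow exactly when there are arbitrarily long legal words.

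In that case König's lemma gives an infinite word $w$ whose finite factors are all legal. After removing a prefix, we may assume that every factor of length $m$ occurs infinitely often. Some positions $i<j\le i+|\Gamma|^m$ begin the same factor of length $m$. Let $u$ be the factor from position $i$ to position $j-1$. Every factor of length $m$ of $uuu\cdots$ then occurs infinitely often in $w$.

In the state described by a power of $u$, any $m$ or fewer path objects induce a disjoint union of paths described by factors of length less than $m$. These factors can be found far apart in $w$, so this restriction is legal. Hence every power of $u$ is legal.

Thus $\mathcal B$ fails to be shallow exactly when all powers of some nonempty word $u$ of length at most $|\Gamma|^m$ are legal. For each such $u$, this can be decided by checking the finitely many disjoint unions just described. $\Box$

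### 6.3 The Remaining Assumptions

The following examples are all shallow. They show why the other restrictions are present.

*Locality.* Suppose ordinary lamps can be toggled individually, while a master lamp can only be toggled together with all the others. Start with every lamp on except the master. Lighting all lamps requires using every ordinary lamp as a parameter, so no $k$ satisfies W1.

*Positive goals.* Put box $b_i$ on truck $t_i$ for $i=1,\ldots,\ell$, and allow only swaps of two boxes. Let negative goals forbid $b_i$ on every truck except $t_i$ and $t_{i+1}$, cyclically, and also forbid $b_1$ on $t_1$. Only one goal literal is violated, but satisfying the goal requires moving every box.

*Dead ends.* Suppose each truck can be assigned to a city only once, and storing one of its boxes uses up a slot in that city. Deciding whether all boxes can be stored is bin packing with sizes in unary, which is NP-hard. So a polynomial bound like that of Theorem 3 should not be expected for all solvable problems in irreversible domains.

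*The constant factor.* The standard Logistics benchmark satisfies our conditions and has no polynomial time approximation scheme unless $\mathrm{P}=\mathrm{NP}$ (Helmert et al., 2006). The factor in Theorem 3(3) therefore cannot in general be brought arbitrarily close to one.

## 7. Discussion

Earlier systems handle a universal goal by solving for one goal atom at a time. Our results give a setting in which this idea can be made complete, and they show what must be added. Each subproblem has to preserve the goal atoms already achieved, and it has to be allowed enough objects to repair the damage it does along the way. Theorem 2 says that a fixed number of objects is enough, and Theorem 1 tells us when we have found that number.

Theorem 1 also gives a precise sense in which small instances can certify behavior on large ones. It applies to every local reversible domain, so Procedure 1 is sound even when termination is not guaranteed. What it certifies is the full collection of $k$-macros. It does not say that an arbitrary policy that works on small instances works on large ones.

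The results have clear limits. We give no explicit bound on $k$, and our choice of $n$ is far too large for direct implementation. The Blocks World and arbitrary road networks are not shallow. By Theorem 5, a treatment of these domains must use properties of their particular actions, since their exclusion constraints also admit hard domains.

Several questions remain open. We do not know whether the width is bounded by an elementary function of the domain description for fixed $d$, or whether the number $n$ in Theorem 4 can be computed. It would also be interesting to know whether policies that can count achieve a factor of $1+\varepsilon$ when all goal atoms are unary.

## 8. Conclusion

We have shown that relational planning with conjunctive goals and additive rewards can be solved once for all instances in local, reversible, shallow domains. The solution is a finite set of FODDs computed from the domain description. It reaches every achievable goal with the best possible reward, in expected time within a constant factor of optimal. For background knowledge given by exclusion constraints, being shallow is exactly the condition under which every local reversible domain has such a solution.
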